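# How many errors does passive topology estimation need? A sharp threshold and conditional hardness for random linear network coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under random linear network coding (RLNC) with a fixed public code-book, Yao, Jaggi and Chen recover the topology of a network in polynomial time when edges fail at random, but only by exhaustive search when errors are adversarial. We bound how far these results can be improved. Consider networks with at most $N$ nodes and out-degree at least two, coded over $\mathbb F_q$, whose edges fail independently with probability $p$ in each generation.

1. Let $\kappa=\log_N q$ lie between $\ln N$ and $N^{2-\varepsilon}$. For rare errors and long packets, the worst-case number of generations needed is $(\ln(N/\sqrt\kappa)\pm O(1))/p$. The lower bound also covers network Reed-Solomon coding.
2. When $\log q$ is a large constant multiple of $N^2$, one error-free generation determines the topology. Yet a polynomial-time receiver needs $\Omega(\log N/p)$ generations, which matches the known algorithm. For prime $q$ this assumes hardness of learning with errors (LWE) with subexponential modulus. For binary fields it assumes hardness of decoding sparse errors in random binary codes.
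3. Consider a constant number of adversarial errors and prime $q$ with $\log q=\Theta(N^2)$. On an explicit family of networks, predicting the edges with a constant advantage over guessing is at least as hard as polynomial-modulus LWE in dimension $\Theta(N^2/\log N)$. If that problem is exponentially hard, exhaustive search is optimal up to a logarithmic factor in the exponent.

**Key words:** network coding, passive network tomography, lower bounds, learning with errors.

## I. Introduction

In passive topology estimation a receiver reconstructs the network upstream of it from the packets of an ordinary transmission. Under RLNC with a public code-book it has two sources of information.

The first is the end-to-end transform. Over a very large field this identifies the network [2], even against an adversary if the network is well connected [1]. The known algorithms try every network.

The second is the errors. A random error on an edge shows the direction of that edge's *impulse response vector* (IRV). Yao, Jaggi and Chen [1] collect all these directions in $O(\log|\mathcal E|/p)$ generations and then rebuild the network in polynomial time. They observe that failures make their task easier.

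**Toy example for topology estimation:** Let node $u$ have one incoming edge $e$ and four possible outgoing edges $f_1,\dots,f_4$. If $f_j$ is present, it adds a known multiple $\mathbf a_j$ of its own IRV to the IRV of $e$. Over $\mathbb F_{11}$, suppose
$$\mathbf a_1=[1\ 2]^T,\quad \mathbf a_2=[3\ 1]^T,\quad \mathbf a_3=[2\ 3]^T,\quad \mathbf a_4=[2\ 0]^T.$$
Since $\mathbf a_1+\mathbf a_2=\mathbf a_3+\mathbf a_4$, the topologies $\{f_1,f_2\}$ and $\{f_3,f_4\}$ have the same transform. An error on $f_1$ shows the direction of $\mathbf a_1$ and tells them apart. A large field removes such coincidences, but the receiver must then solve a subset-sum problem. □

The example raises two questions.

- At what rate can field size be traded for observed errors?
- Can an efficient receiver make the same trade, or does it need the errors?

### A. Main contributions

- *The exact trade-off.* We determine the number of generations to within an additive $O(1/p)$, for rare errors, long packets and $\ln N\le\log_Nq\le N^{2-\varepsilon}$ (Corollary 7). The lower bound holds for all three codes of [1]. A new algorithm for RLNC attains it.
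- *Efficient receivers need errors.* Under the assumptions LWE($\gamma$) and SD of Section II-E, a polynomial-time receiver for RLNC needs $\Omega(\log N/p)$ generations, even at field sizes where one generation determines the network (Theorems 8 and 10). For $p=\Theta(1/|\mathcal E|)$, the $\Theta(|\mathcal E|\log|\mathcal E|)$ generations of [1] are therefore optimal.
- *Adversarial errors.* For RLNC over prime fields of the size used in [1], even approximate estimation is at least as hard as LWE. For binary fields of that size, exact estimation is hard under SD (Theorem 11). Approximate schemes are asked for in the conclusion of [1].

Table I lists the constants. Its third row shows that, for binary fields with $\alpha\le1$, the polynomial-time constant is exactly $1$ under SD, while the unconditional constant is $1-\alpha/2$.

**Table I.** The constant $c$ in $t=c\ln N/p$, up to arbitrarily small slack, for RLNC with $\log q=\Theta(N^\alpha)$, $\alpha>0$, $p=o(N^{-2})$ and long packets.

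| Receiver | Field | Necessary | Sufficient | Assumption |
|---|---|---|---|---|
| Unlimited | any, $\alpha<2$ | $1-\alpha/2$ | $1-\alpha/2$ | none |
| Polynomial | prime, $\alpha<2+2\gamma$ | $1-\alpha/(2+2\gamma)$ | $1$ | LWE($\gamma$) |
| Polynomial | binary, $\alpha<2$ | $\min(1,2-\alpha)$ | $1$ | SD |
| Polynomial | binary, $\alpha<3$ | $\min(1/4,3-\alpha)$ | $1$ | SD |

### B. Related work

1) *Passive tomography:* The closest works are [1] and [2]. There are two hardness theorems in [1]. Its Theorem 3 concerns a receiver who lacks the code-book, and its Theorem 15 concerns locating errors in a known network. Ho et al. [3] bound the field size needed to distinguish failure patterns in a known network. We know of no earlier lower bound on the number of generations, or on the running time, for topology estimation with a known code-book. Our algorithm combines the growth from the receiver in FIND-TOPO [1] with the use of a transform to verify a guessed network [2].

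2) *Other observation models:* Topology can also be inferred from designed probes [4] or from reports by internal nodes [5]. Neither is available here.

3) *Cryptographic tools:* Proving hardness by passing to an indistinguishable many-to-one function is the lossiness technique of [10]. It was applied to LWE and related knapsack functions in [11], [12]. Relating subset sum to LWE through digits and carries is an idea of [13]. Lemma 9 adapts these ideas to our parameters.

### C. Organization of the paper

Section II gives the model, and Section III gives three lemmas on IRVs. Part I (Section IV) contains the unconditional bounds. Part II contains the computational bounds, for random errors in Section V and adversarial errors in Section VI.

## II. Problem Formulation and Preliminaries

### A. Notational convention

Vectors are bold and sets are calligraphic. We write $\log$ for $\log_2$, and $\langle\mathbf v\rangle$ for the span of $\mathbf v$. A binary field is one of characteristic two. Asymptotic statements refer to $N\to\infty$.

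### B. Network setting

There is a public set of $N$ node IDs, including the source $s$ and the receiver $r$. A network $\mathcal G$ is an acyclic directed graph on some of these nodes, with edge set $\mathcal E$. Parallel edges are allowed and carry labels. Every node lies on a path from $s$ to $r$. The out-degree of $s$ and the in-degree of $r$ equal the max-flow $C$. The receiver knows its incoming edges $\mathbf{In}(r)$.

A network has *weak connectivity* if every node except $r$ has out-degree at least two. For such networks we allow at most two parallel edges between any two nodes, so $|\mathcal E|\le N^2$. A network has *strong connectivity* for $z$ errors if every internal node has in-degree and out-degree at least $2z+1$. These are the degree requirements of [1].

### C. Linear network coding and code-books

In each generation the source sends a $C\times n$ matrix $X=[I_C,M]$. We regard its rows as arriving at $s$ on virtual edges $\sigma_1,\dots,\sigma_C$, which never fail. The coding coefficient from an edge $e$ entering a node $v$ to an edge $f$ leaving $v$ is $\beta(e,f)$.

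The IRVs of the edges in $\mathbf{In}(r)$ are the unit vectors of $\mathbb F_q^C$. For an edge $e$ entering $v\ne r$,
$$\mathbf t'(e)=\sum_{f\in\mathbf{Out}(v)}\beta(e,f)\,\mathbf t'(f).\tag{1}$$
The transform is $T=[\mathbf t'(\sigma_1),\dots,\mathbf t'(\sigma_C)]$. If each edge $e$ in a set $\mathcal Z$ adds an error packet $\mathbf z(e)$, the receiver gets
$$Y=TX+\sum_{e\in\mathcal Z}\mathbf t'(e)\mathbf z(e).\tag{2}$$

The coefficients come from a public code-book. It is drawn once, independently of the network, and is used in all generations. Following [1], RLNC uses one of two types.

- *Weak type, for random errors.* The code-book lists an independent uniform $\beta(e,f)$ for every possible pair of consecutive edges.
- *Strong type, for adversarial errors.* It lists independent uniform elements $R(e,f,f')$, and $\beta(e,f)=\sum_{f'\in\mathbf{Out}(v)}R(e,f,f')$.

Call a code *forward* if $\beta(e,f)$ is a function of $e$, $f$, $\mathbf{Out}(v)$ and the code-book, which may have any distribution. Both types of RLNC are forward. So is the network Reed-Solomon coding (NRSC) of [1].

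### D. Network error models

1) *Random errors:* In each of $t$ generations, each edge fails independently with probability $p$. Error packets are independent and identically distributed. Each is an arbitrary random packet, plus an independent uniform symbol at an independent uniform position. This covers both the sparse and the dense errors of [1].

2) *Adversarial errors:* An adversary who knows everything chooses the error packets on at most $z$ edges.

Messages are independent of the network, the code-book and the random errors. They are known to the receiver, which in [1] obtains them from an end-to-end error-correcting code.

Throughout, $p=O(1/N)$, and $1/p$, $t$ and $n$ are bounded by polynomials in $N$. In Part II, messages and error packets can be sampled efficiently. We write
$$\theta=(1-p)^t,\qquad p'=p(1-p)^{|\mathcal E|-1}.$$
Thus $\theta$ is the probability that a given edge never fails, and $p'$ is the probability that it is the only edge to fail in a given generation. If $pt\le\ln N$, then $\theta=(1-o(1))e^{-pt}$.

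### E. Computational hardness assumptions

Algorithms are modeled as classical circuits.

*Learning with errors.* The parameters are a dimension $\lambda$, a modulus $P=2^b$ and a number of rows $\ell$. Let $A\in\mathbb Z_P^{\ell\times\lambda}$ be uniform. Let $\mathbf s$ and $\mathbf e$ have independent entries from a discrete Gaussian of width $4\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. The problem is to distinguish $(A,\,A\mathbf s+\mathbf e\bmod P)$ from a uniform pair. Its hardness is supported by quantum reductions from worst-case lattice problems [6], [7], [8]. *Polynomial modulus* means $b=O(\log\lambda)$.

**Assumption LWE($\gamma$)**, for $0<\gamma<1$. For $b=\lceil\lambda^\gamma\rceil$ and polynomial $\ell$, every polynomial-size circuit has advantage $\lambda^{-\omega(1)}$.

*Sparse decoding.* Let $H\in\mathbb F_2^{l_1\times l_2}$ be uniform, and let $\mathbf b\in\mathbb F_2^{l_2}$ be uniform of weight $\omega$. The problem is to find $\mathbf b$ from $(H,H\mathbf b)$. This is the binary average-case form of the problem NCPRLC in [1], and a low-noise decoding problem of the kind used in [9].

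**Assumption SD.** For every fixed $\delta>0$, if $l_1\le l_2^{1-\delta}$ and $l_2^\delta\le\omega\le l_2/2$, every polynomial-size circuit succeeds with probability $o(1)$.

## III. What the Impulse Response Vectors Reveal

### A. The IRV of a cone

Fix $\mathbf{In}(r)$. The *candidate edges* are $\sigma_1$, the edges of $\mathbf{In}(r)$, and two parallel edges from $u$ to $v$ for every $u\ne r$ and $v\notin\{u,s,r\}$. There are at most $2N^2$ of them.

A *cone* with root $e$ is an acyclic set $\mathcal H\ni e$ of candidate edges with two properties:

- every edge of $\mathcal H$ lies on a path in $\mathcal H$ that begins with $e$;
- every edge of $\mathcal H$ enters either $r$ or a node with at least two outgoing edges in $\mathcal H$.

Let $\mathbf t'(\mathcal H)$ be the IRV of the root, computed by (1) inside $\mathcal H$. In a network with weak connectivity, an edge $e$ and all edges downstream of it form a cone $\mathcal G(e)$, and $\mathbf t'(\mathcal G(e))=\mathbf t'(e)$.

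**Lemma 1.** *Under a weak type code-book, the vectors of two distinct cones are linearly dependent with probability at most $2N/q$.*

**Proof:** Treat the coefficients as indeterminates. The coordinate of $\mathbf t'(\mathcal H)$ indexed by $f\in\mathbf{In}(r)$ has one monomial for each path from the root to $f$. The monomial and $f$ determine the path, and the paths determine the cone. So distinct cones give nonzero vectors that are not constant multiples of each other.

Call a polynomial vector *primitive* if its entries have no nonconstant common factor. By unique factorization, two primitive vectors that are dependent over the rational functions are constant multiples of each other. Hence two distinct cones with primitive vectors have independent vectors.

We show by induction on $|\mathcal H|$ that $\mathbf t'(\mathcal H)$ is primitive. If the root $e$ enters $r$, it is a unit vector. Otherwise
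$$\mathbf t'(\mathcal H)=\sum_f\beta(e,f)\,\mathbf t'(\mathcal H_f),$$
where the $\mathcal H_f$ are at least two distinct smaller cones. Their vectors do not involve the variables $\beta(e,\cdot)$. Suppose $\mathbf t'(\mathcal H)=\pi\mathbf w$ with $\pi$ nonconstant.

- If $\pi$ does not involve $\beta(e,\cdot)$, it divides every $\mathbf t'(\mathcal H_f)$. This contradicts the induction hypothesis.
- Otherwise $\mathbf w$ does not involve $\beta(e,\cdot)$, because $\mathbf t'(\mathcal H)$ has degree one in these variables. Comparing coefficients shows that every $\mathbf t'(\mathcal H_f)$ is a multiple of $\mathbf w$. This contradicts the previous paragraph.

So for distinct cones some $2\times2$ minor is a nonzero polynomial. Its degree is at most $2N$, and the Schwartz-Zippel lemma applies. □

**Remark:** There are at most $2^{2N^2}$ cones. If $\log q\ge5N^2$, a union bound shows that with probability $1-o(1)$ the first column of $T$ determines every network with weak connectivity. One error-free generation then suffices, as in [2].

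### B. A family of networks that hides its edges

Let $m=\lfloor(N-4)/2\rfloor$. For $x\in\{0,1\}^{m\times m}$, the network $\mathcal G_x$ has nodes $s,h,g,r,u_1,\dots,u_m,w_1,\dots,w_m$. Its edges are:

- single edges $(s,h)$, $(s,g)$, $(h,u_i)$ and $(h,w_j)$, for all $i,j$;
- double edges $(u_i,g)$, $(w_j,g)$ and $(g,r)$, for all $i,j$;
- a single edge $(u_i,w_j)$ whenever $x_{ij}=1$.

This network has weak connectivity and $C=2$. We take $x$ uniform, so $|\mathcal E|=\Theta(N^2)$ with high probability. Put $\mathbf y=\mathbf t'(s,h)\in\mathbb F_q^2$, and
$$\rho=\frac{\theta}{1+\theta},\qquad \omega_0=\frac{m^2\theta^2}{8}.$$

Let $\mathcal D$ be the set of $i$ for which $(h,u_i)$ never fails. The *side information* consists of the messages, the list of all failures with their generations and error packets, and the rows of $x$ with index outside $\mathcal D$. Let $\mathcal I$ be the set of pairs $(i,j)$ such that $i\in\mathcal D$ and $(u_i,w_j)$ is not on the list. The side information determines $\mathcal I$ and all entries of $x$ outside $\mathcal I$.

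**Lemma 2.** *For every forward code:*

1. *The received packets are determined by the side information, the code-book and $\mathbf y$. For RLNC they can be computed from these in polynomial time.*
2. *Given the side information and the code-book, the entries of $x$ in $\mathcal I$ are independent, and each equals $1$ with probability $\rho$.*
3. *If $m\theta\to\infty$, then with probability $1-o(1)$ the matrix $x$ has at least $\omega_0$ ones and at least $m^2\theta/8$ zeros in $\mathcal I$.*

**Proof:**

1) The outgoing edges of $s$, $h$, $g$ and the $w_j$ do not depend on $x$. Since the code is forward, only the edges $(s,h)$ and $(h,u_i)$ can have IRVs that depend on $x$. The first has IRV $\mathbf y$. The IRV of $(h,u_i)$ depends only on row $i$, which is revealed if that edge ever fails. Also, $T$ is determined by $\mathbf y$ and the code-book. So every term of (2) is determined.

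2) Fix $i\in\mathcal D$. Independently for each pair, $(u_i,w_j)$ is absent with probability $1/2$, and is present without ever failing with probability $\theta/2$. These are the only two ways to stay off the list.

3) By the Chernoff bound, $|\mathcal D|\ge m\theta/2$ with probability $1-o(1)$. Given such a $\mathcal D$, the numbers of ones and zeros in $\mathcal I$ are binomial, with means at least $m^2\theta^2/4$ and $m^2\theta/4$. Apply the Chernoff bound again. □

**Lemma 3.** *Let $m\theta\to\infty$. Fix a code-book of a forward code for which $\mathbf y$ takes at most $Q$ values as $x$ varies. Then every receiver outputs $\mathcal G_x$ with probability at most $Q\rho^{\omega_0}+o(1)$. The $o(1)$ term does not depend on the code-book.*

**Proof:** Fix the receiver's coins and the side information. By Lemma 2.1 the receiver has at most $Q$ possible outputs. By Lemma 2.2, each matrix with at least $\omega_0$ ones in $\mathcal I$ has conditional probability at most $\rho^{\omega_0}$. By Lemma 2.3, the event that $x$ has fewer ones has overall probability $o(1)$. □

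## Part I: Unconditional Bounds

## IV. The Number of Generations for Random Errors

### A. A lower bound for all forward codes

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $\Lambda$ with the following property. Suppose $\ln N\le\kappa\le N^{2-\varepsilon}$, $q\le N^\kappa$ and*
$$pt\le\ln(N/\sqrt\kappa)-\Lambda.$$
*Then, for every forward code, every receiver identifies $\mathcal G_x$ with probability $o(1)$.*

**Proof:** For large $N$ we have $\theta\ge\theta_0:=e^\Lambda\sqrt\kappa/(2N)$, so $m\theta\to\infty$. Also $m^2/8\ge N^2/33$ and $\ln(1/\theta_0)\ge(\varepsilon/3)\ln N$. The function $\theta^2\ln(1+1/\theta)$ is increasing, so
$$\omega_0\ln\frac1\rho\ \ge\ \frac{m^2}{8}\,\theta_0^2\ln\frac1{\theta_0}\ \ge\ \frac{\varepsilon e^{2\Lambda}}{396}\,\kappa\ln N.$$
Choose $\Lambda$ with $\varepsilon e^{2\Lambda}\ge1200$. Then $\rho^{\omega_0}\le N^{-3\kappa}$. Apply Lemma 3 with $Q=q^2\le N^{2\kappa}$. □

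**Remark:** Taking $\kappa=\ln N$ covers all fields of polynomial size. Over such fields both RLNC and NRSC need $(1-o(1))\ln N/p$ generations.

### B. A matching algorithm for RLNC

**Assumptions and justifications:**

1. The network has weak connectivity and the code-book is of weak type, as for FIND-TOPO in [1].
2. Packets are long: $n\ge tN^5$. This makes sparse errors visible in all generations at once. We have not optimized the exponent.

Write $Y=[Y_h,Y_m]$, where $Y_h$ consists of the first $C$ columns. As in [1], put $E_r=Y_m-Y_hM$. The algorithm has a parameter $k$, the number of edges it may guess at a time.

**ALGORITHM I, GUESS-TOPO($k$):** The *input* is the code-book and the pairs $(X,Y)$ of all generations. The *output* is an edge set.

- Step A: Read $T=Y_h$ from a generation with $E_r=0$. Let $\mathcal L$ consist of $\langle\mathbf t'(\sigma_1)\rangle$ and the column spaces of those $E_r$ that have rank one. Set $\mathcal K=\emptyset$.
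- Step B: Go through all pairs $(e,\mathcal S)$ in a fixed order, where $e$ is a candidate edge and $\mathcal S$ is a set of at most $k$ candidate edges. Let $\mathcal H$ consist of $e$ and the edges reachable from it in $\mathcal K\cup\mathcal S$. If $\mathcal H$ is a cone, $\mathcal H\not\subseteq\mathcal K$ and $\langle\mathbf t'(\mathcal H)\rangle\in\mathcal L$, add $\mathcal H$ to $\mathcal K$ and restart Step B.
- Step C: Output $\mathcal K\setminus\{\sigma_1\}$.

**Theorem 5.** *Fix $\varepsilon>0$. Under Assumptions 1 and 2, GUESS-TOPO($k$) outputs $\mathcal E$ with probability $1-o(1)$ in each of the following cases.*

1. *$\ln N\le\kappa\le N^{2-\varepsilon}$, $q\ge N^\kappa$, $k=2\lfloor\kappa/8\rfloor$ and $p't\ge\ln(N/\sqrt\kappa)+5$.*
2. *$k=\lceil2/\varepsilon\rceil$, $q\ge tN^{3k+10}$ and $p't\ge(1+\varepsilon)\ln N$. In this case the algorithm uses polynomially many field operations.*

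The proof rests on a lemma that reduces correctness to a property of the failure pattern. Call an edge *exposed* if it is the only failed edge in some generation, and count $\sigma_1$ as exposed. Call an internal node *dark* if none of its incoming edges is exposed. Let $\xi(v)$ be the number of unexposed edges leaving $v$, and put
$$\Delta=\max_v\xi(v)+\sum_{v\text{ dark}}\xi(v).$$

**Lemma 6.** *If $p't\to\infty$ and $q\ge tN^{3k+10}$, then GUESS-TOPO($k$) fails with probability at most $\Pr[\Delta>k]+o(1)$.*

**Proof:** *Step A is correct.* This part follows [1, Lemma 9]. Let $Z=[Z_h,Z_m]$ have the error packets of one generation as its rows, and let $T'(\mathcal Z)$ have the corresponding IRVs as its columns. By (2),
$$E_r=T'(\mathcal Z)(Z_m-Z_hM).$$
With probability at least $1-2N^4/n$, the uniform symbols of these packets lie in distinct columns outside the header. On those columns, $Z_m-Z_hM$ is a uniform diagonal matrix plus a matrix independent of it. So it has full row rank with probability at least $1-N^2/q$.

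Hence, with probability $1-o(1)$, in every generation $E_r$ spans the same space as the IRVs of the failed edges. By Lemma 1, the IRVs of $\mathcal E\cup\{\sigma_1\}$ are pairwise independent with probability $1-o(1)$. Some generation is error-free except with probability $e^{-p't}$, since $(1-p)^{|\mathcal E|}\ge p'$. On these events, $\mathcal L=\{\langle\mathbf t'(e)\rangle:e\text{ exposed}\}$.

*No false cone is accepted.* Fix the failure pattern. Consider an ideal run, in which the test $\langle\mathbf t'(\mathcal H)\rangle\in\mathcal L$ is replaced by the test that $\mathcal H=\mathcal G(e)$ for an exposed edge $e$. This run does not depend on the code-book. It makes at most $N^2+2$ passes, each with at most $N^{3(k+1)}$ tests.

The real run can first depart from it only at a false cone whose vector is dependent on one of at most $N^2+1$ true IRVs. By Lemma 1 this has probability at most $N^{3k+9}/q=o(1)$.

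*The ideal run finds every edge if $\Delta\le k$.* It adds only true edges. Suppose it stops with an edge missing. Then $\mathcal G(\sigma_1)\not\subseteq\mathcal K$. Among exposed edges $e$ with $\mathcal G(e)\not\subseteq\mathcal K$, choose one whose end node $v$ is latest in a topological order.

Let $f\ne e$ be an edge of $\mathcal G(e)\setminus\mathcal K$. It ends later than $v$, so it is unexposed by the choice of $e$. If it starts at a node $v'\ne v$, then $v'$ is later than $v$. An exposed edge entering $v'$ would have $f$ in its cone, again contradicting the choice of $e$. So $v'$ is dark.

There are therefore at most $\Delta$ such edges $f$. Taking them as $\mathcal S$ gives $\mathcal H=\mathcal G(e)$, so the run would not have stopped. □

**Proof of Theorem 5:** In both cases the hypotheses of Lemma 6 hold for large $N$, so it suffices to bound $\Delta$. Put $\theta'=e^{-p't}$ and $\mu=N\theta'$. Any $j$ given edges are all unexposed with probability $(1-jp')^t\le\theta'^j$. Out-degrees are at most $2N$, so
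$$\Pr\big[\max_v\xi(v)\ge j\big]\le N(2e\mu/j)^j.\tag{3}$$
Designate one incoming edge of each internal node. A dark node's designated edge is unexposed, so
$$\Pr[\text{at least }a\text{ nodes are dark}]\le(e\mu/a)^a.\tag{4}$$

1) Here $\mu\le e^{-5}\sqrt\kappa$. Take $j=\lfloor\kappa/8\rfloor$ and $a=\lceil\sqrt\kappa\rceil$. The bound (3) is $Ne^{-\Omega(\kappa\ln\kappa)}=o(1)$, and the bound (4) is at most $e^{-4a}$.

Suppose the set $\mathcal U$ of dark nodes has $i<a$ elements and $\sum_{v\in\mathcal U}\xi(v)\ge j$. Then its $i$ designated edges are unexposed, and so are $j-a$ other edges starting in $\mathcal U$. This has probability at most
$$\sum_{i<a}\binom Ni\theta'^i\binom{2Na}{j-a}\theta'^{\,j-a}\le e^{\mu}\Big(\frac{2e\mu a}{j-a}\Big)^{j-a}.$$
The fraction is at most $16e^{-4}+o(1)<1/2$, so this probability is $o(1)$. Hence $\Delta\le2j=k$ with probability $1-o(1)$.

2) Here $\mu\le N^{-\varepsilon}$. Apply (3) with $j=k$ and (4) with $a=1$. The number of tests is $N^{O(1/\varepsilon)}$. □

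**Corollary 7.** *Let $\ln N\le\kappa=\log_Nq\le N^{2-\varepsilon}$ and $p\le1/(N^2\ln N)$. Under Assumptions 1 and 2, the least number of generations with which every network can be identified with probability $2/3$ is*
$$\frac{\ln(N/\sqrt\kappa)\pm O_\varepsilon(1)}{p}.$$

**Proof:** The lower bound is Theorem 4. For the upper bound, $p'\ge p(1-1/\ln N)$. So $pt\ge\ln(N/\sqrt\kappa)+6$ meets the condition of Theorem 5.1 for large $N$. □

**Remark:** If only $p=o(N^{-2})$, then $p'\sim p$ and the leading constant is unchanged. If $p=\Theta(N^{-2})$, the two bounds agree up to a constant factor.

## Part II: Computational Lower Bounds for RLNC

## V. Efficient Topology Estimation with Random Errors

In this section the code-book is of weak type, and $\log q=\Theta(N^\alpha)$ for a fixed $\alpha>0$.

We first write $\mathbf y$ as a subset sum. Let $\beta_i$ be the coefficient from $(s,h)$ to $(h,u_i)$, and $\beta_{ij}$ the coefficient from $(h,u_i)$ to $(u_i,w_j)$. Let $\mathbf b_{ij}\in\mathbb F_q^2$ hold the coefficients from $(u_i,w_j)$ to the two edges $(w_j,g)$. Let $W_j$ be the $2\times2$ matrix of the IRVs of those two edges. By (1),
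$$\mathbf y=\mathbf y_0+\sum_{i,j}x_{ij}\mathbf a_{ij},\qquad \mathbf a_{ij}=\beta_i\beta_{ij}W_j\mathbf b_{ij},\tag{5}$$
where $\mathbf y_0$ depends neither on $x$ nor on the $\mathbf b_{ij}$.

All the matrices $\beta_i\beta_{ij}W_j$ are invertible with probability $1-O(N^2/q)$. We can therefore *embed* any list $(\mathbf a_{ij})$ in a code-book: draw the other coefficients conditioned on invertibility, and solve for the $\mathbf b_{ij}$. A uniform list gives a code-book within statistical distance $o(1)$ of uniform.

### A. Prime fields

**Theorem 8.** *Assume LWE($\gamma$). Let $q$ be prime, fix $0<c<1-\alpha/(2+2\gamma)$, and let $pt\le c\ln N$. Then every polynomial-time receiver identifies $\mathcal G_x$ with probability $o(1)$.*

The proof uses code-books that look uniform, but for which $\mathbf y$ takes as few values as it would over a much smaller field. The next lemma supplies them.

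**Lemma 9.** *Let $q$ be prime, let $D,L,\lambda,b$ be positive integers, and put $\ell=D\lceil2\log q/b\rceil$. There is a distribution on lists of $L$ vectors in $\mathbb F_q^D$ with the following properties.*

1. *Every list in its support has at most $(2L\lambda+1)^{\lambda+2\ell}$ distinct subset sums.*
2. *A circuit that distinguishes it from the uniform distribution with advantage $\eta$ yields, with additive polynomial overhead, an LWE distinguisher for the parameters $(\lambda,2^b,\ell)$ with advantage at least $\eta/L-D/q$.*

**Proof:** Let $P=2^b$. Define an additive map $\phi:\mathbb Z^\ell\to\mathbb F_q^D$ by splitting a vector into $D$ equal blocks and sending each block $(v_0,v_1,\dots)$ to $\sum_iv_iP^i\bmod q$.

Draw one LWE matrix $A$ and $L$ independent pairs $(\mathbf s_\nu,\mathbf e_\nu)$. Let $\mathbf v_\nu\in\{0,\dots,P-1\}^\ell$ be the residue of $A\mathbf s_\nu+\mathbf e_\nu$ modulo $P$. The list is $\phi(\mathbf v_1),\dots,\phi(\mathbf v_L)$.

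1) Each subset sum equals $\phi(\mathbf v)$, where $\mathbf v=\sum_{\nu\in\mathcal J}\mathbf v_\nu$ is computed over the integers. The residue of $\mathbf v$ modulo $P$ is determined by $\sum_{\mathcal J}\mathbf s_\nu$ and $\sum_{\mathcal J}\mathbf e_\nu$. These have $\lambda+\ell$ entries in total, all in $[-L\lambda,L\lambda]$. The entrywise quotient of $\mathbf v$ by $P$ lies in $\{0,\dots,L-1\}^\ell$. Multiplying the two counts gives the bound.

2) Since $P^{\ell/D}\ge q^2$, the image under $\phi$ of a uniform element of $\{0,\dots,P-1\}^\ell$ is within distance $D/q$ of uniform. Replace the $\mathbf v_\nu$ by uniform vectors one at a time. One of these $L$ steps changes the acceptance probability by at least $(\eta-LD/q)/L$. Place the LWE challenge at that step, and generate the other vectors using its matrix $A$. □

**Proof of Theorem 8:** Apply Lemma 9 with
$$D=2,\qquad L=m^2,\qquad \lambda=\lceil N^{\alpha/(1+\gamma)}\rceil,\qquad b=\lceil\lambda^\gamma\rceil.$$
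Then $\ell=O(\lambda)$. By the choice of $c$, the bound $Q$ of Lemma 9.1 satisfies
$$\log Q=O(\lambda\log N)=o(N^{2-2c}).$$

Suppose a polynomial-time receiver succeeds with probability at least $\eta>0$ for infinitely many $N$. Consider the following test of a list. Embed the list in a code-book, draw $x$, simulate $t$ generations on $\mathcal G_x$, and accept if the receiver outputs $\mathcal G_x$.

A uniform list is accepted with probability at least $\eta-o(1)$. For a list from Lemma 9, equation (5) shows that $\mathbf y$ takes at most $Q$ values. We have $\rho\le1/2$ and $\omega_0=\Omega(N^{2-2c})$. By Lemma 3, such a list is accepted with probability $o(1)$.

Lemma 9.2 now gives an LWE distinguisher with advantage $\Omega(N^{-2})$. Since $N$ is polynomial in $\lambda$, this contradicts LWE($\gamma$). □

**Remark:** For $\alpha=2$ the theorem allows every $c<\gamma/(1+\gamma)$. So LWE($\gamma$) for any one $\gamma>0$ gives the bound $\Omega(\log N/p)$.

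### B. Binary fields

**Theorem 10.** *Assume SD, and let $q$ be a power of two. Fix $c>0$ with*
$$c<\min(1,\,2-\alpha)\qquad\text{or}\qquad c<\min(1/4,\,3-\alpha).$$
*There is a distribution on networks with weak connectivity on which every polynomial-time receiver with $pt\le c\ln N$ succeeds with probability $o(1)$.*

**Proof:** Identify $\mathbb F_q^2$ additively with $\mathbb F_2^{l_1}$, where $l_1=2\log q$. Put $\omega=\lfloor N^\zeta\rfloor$ for a sufficiently small constant $0<\zeta<1/2$.

*Case 1: $c<\min(1,2-\alpha)$.* Use $\mathcal G_x$. By Lemma 2.3, with probability $1-o(1)$ the set $\mathcal I$ contains more than $\omega$ ones and $\Omega(N^{2-c})$ zeros.

Choose $\omega$ of these ones uniformly, call their set of positions $\mathcal J$, and add the positions of the other ones to the side information. Let $\mathcal I'$ be the set of positions still unrevealed, and let $l_2=|\mathcal I'|=\Omega(N^{2-c})$. By Lemma 2.2, $\mathcal J$ is conditionally a uniform $\omega$-subset of $\mathcal I'$. By (5),
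$$\mathbf y=\mathbf y_1+\sum_{\nu\in\mathcal J}\mathbf a_\nu,\tag{6}$$
where $\mathbf y_1$ is computable from the side information and the code-book.

Suppose the receiver succeeds with probability $\Omega(1)$ for infinitely many $N$. Fix a value of the side information that has the sizes above and conditional success probability $\Omega(1)$, and wire it into a circuit.

Given $(H,H\mathbf b)$, the circuit embeds the columns of $H$ as the $\mathbf a_\nu$ with $\nu\in\mathcal I'$, and draws the other $\mathbf a_\nu$ uniformly. It sets $\mathbf y=\mathbf y_1+H\mathbf b$, computes the received packets by Lemma 2.1, and runs the receiver. A correct topology reveals the support of $\mathbf b$. Since $\alpha<2-c$, the parameters satisfy the conditions of SD for some $\delta>0$. This is a contradiction.

*Case 2: $c<\min(1/4,3-\alpha)$.* Now let $m=\lfloor(N-4)/3\rfloor$. Start from $\mathcal G_x$ with $x=0$, and take $m$ further nodes $v_1,\dots,v_m$. Independently, each $v_k$ is absent with probability $1/2$. Otherwise it picks a uniform pair $(i,j)$, and gets a single edge $(u_i,v_k)$ and a double edge $(v_k,w_j)$. The network has weak connectivity.

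Such a node adds to $\mathbf y$ the vector
$$\mathbf a_{kij}=\beta_i\beta_{ik}W_{kj}\mathbf b_{kij}.$$
Here $\beta_{ik}$ is the coefficient from $(h,u_i)$ to $(u_i,v_k)$, the matrix $W_{kj}$ holds the IRVs of the double edge, and $\mathbf b_{kij}$ holds the two coefficients at $v_k$. Different triples use different code-book entries $\mathbf b_{kij}$, so any list can be embedded as before.

Call a present node $v_k$ *hidden* if its $i$ lies in $\mathcal D$ and none of its three edges ever fails. Reveal the messages, the failures, and all present nodes $v_k$ that are not hidden, together with their pairs. Then the cone of every failed edge other than $(s,h)$ is known, so Lemma 2.1 still holds.

By Chernoff bounds, with probability $1-o(1)$:

- $|\mathcal D|\ge m\theta/2$;
- at least $m/3$ of the nodes $v_k$ are absent;
- at least $m\theta^4/8=\Omega(N^{1-4c})$ of them are hidden.

Reveal also all but $\omega$ of the hidden nodes, chosen uniformly. Let $\mathcal U$ be the set of indices $k$ still unrevealed, and put $\mathcal I'=\mathcal U\times\mathcal D\times\{1,\dots,m\}$. Then $l_2=|\mathcal I'|=\Omega(N^{3-c})$.

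Given $\mathcal D$, each $v_k$ is independently hidden with any specified pair in $\mathcal D\times\{1,\dots,m\}$ with the same probability $\theta^3/(2m^2)$. So the set $\mathcal J$ of remaining triples is uniform among the $\omega$-subsets of $\mathcal I'$ with distinct first coordinates. This distribution is within $O(\omega^2/m)=o(1)$ of a uniform $\omega$-subset. Equation (6) holds and $\alpha<3-c$, so the reduction of Case 1 applies. □

## VI. Efficient Topology Estimation with Adversarial Errors

**Assumptions and justifications:**

1. The number $z\ge0$ of adversarial errors is a constant, and $d=2z+1$.
2. The code-book is of strong type and $\log q=\Theta(N^2)$. This is the regime of TOPO-ADV-RLNC [1, Theorem 5].
3. The adversary injects nothing, which it is always free to do. The receiver then learns only $T$, however many generations it observes.

Let $\mathcal G^d_x$ be obtained from $\mathcal G_x$ by deleting $(s,g)$ and replacing every remaining single or double edge by a *bundle* of $d$ parallel edges. This network has strong connectivity and $C=d$.

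**Theorem 11.** *Under Assumptions 1–3:*

1. *Let $q$ be prime, let $x$ be uniform, and fix $\eta>0$. Suppose a receiver of circuit size $S$ outputs, with probability $\Omega(1)$, a matrix that agrees with $x$ in at least $(1/2+\eta)m^2$ entries. Then a circuit of size $S+N^{O(1)}$ has advantage $\Omega(N^{-3})$ against LWE with polynomial modulus, dimension $\lambda=\Theta(N^2/\log N)$ and $O(\lambda)$ rows.*
2. *Let $q$ be a power of two and assume SD. There is a distribution of $x$ on which every polynomial-time receiver identifies $\mathcal G^d_x$ with probability $o(1)$.*

Under a strong type code-book, adding an edge changes all the coefficients at its start node. The transform is thus quadratic in $x$, but it can still be written as a subset sum.

**Lemma 12.** *Put $x_{i0}=1$. The transform of $\mathcal G^d_x$ is*
$$T(x)=T_0+\sum_{i=1}^m\sum_{j,j'=0}^m x_{ij}x_{ij'}F_{ijj'},\tag{7}$$
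*where the $d\times d$ matrices $T_0$ and $F_{ijj'}$ depend only on the code-book. Any list $(F_{ijj'})$ can be embedded in a code-book in polynomial time. A uniform list gives a code-book within distance $o(1)$ of uniform.*

**Proof:** Number the possible bundles leaving $u_i$ so that bundle $0$ goes to $g$ and bundle $j\ge1$ goes to $w_j$. Let $U_i$ be the transform from the source to the bundle $(h,u_i)$. Let $W_{ij}$ be the matrix of IRVs of bundle $j$. Let $T_0$ be the contribution of the paths that avoid all the $u_i$. None of these matrices depends on $x$ or on the code-book entries of the nodes $u_i$.

For $e$ in the bundle $(h,u_i)$ and $f$ in bundle $j$, let the $(f,e)$ entry of $R_{ijj'}$ be the sum of $R(e,f,f')$ over $f'$ in bundle $j'$. These matrices use disjoint code-book entries, so they are independent and uniform. Node $u_i$ maps its input to bundle $j$ by $\sum_{j'}x_{ij'}R_{ijj'}$. This gives (7) with $F_{ijj'}=W_{ij}R_{ijj'}U_i$.

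Each $U_i$ and $W_{ij}$ is a product of at most two uniform matrices, so all are invertible with probability $1-O(N^2/q)$. Draw the entries of the other nodes conditioned on this event. Then solve for each $R_{ijj'}$, and split each of its entries uniformly into $d$ summands. Draw all remaining entries uniformly. □

**Proof of Theorem 11:**

1) Let $\log q\le KN^2$. Apply Lemma 9 with
$$D=d^2,\qquad L=m(m+1)^2,\qquad \lambda=\lfloor\delta N^2/\log N\rfloor,\qquad b=\lceil B\log\lambda\rceil,$$
where $\delta$ and $B$ are constants. For large $N$ we have $2L\lambda+1\le N^6$ and $\ell\le3d^2KN^2/(B\log N)$. So the number $Q$ of subset sums satisfies
$$\log Q\le6\,(\delta+6d^2K/B)\,N^2\le\eta^2m^2,$$
if $\delta$ is small enough and $B$ is large enough.

Test a list as follows. Embed it by Lemma 12, draw $x$, and run the receiver on $\mathcal G_x^d$. Accept if the output agrees with $x$ in at least $(1/2+\eta)m^2$ entries. A uniform list is accepted with probability $\Omega(1)$.

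For a list from Lemma 9, fix the code-book, the messages and the receiver's coins. By (7), the receiver has at most $Q$ possible outputs. By Hoeffding's inequality, each has the required agreement with $x$ with probability at most $e^{-2\eta^2m^2}$. So the test accepts with probability $o(1)$. Lemma 9.2 gives the distinguisher.

2) Index the columns of $H$ by triples $(i,j,j')$ with $1\le i\le m$ and $1\le j<j'\le m$. Then $l_2=\Theta(N^3)$. Take $l_1=d^2\log q=O(N^2)$, so that each column is a $d\times d$ matrix over $\mathbb F_q$. Take $\omega=\lfloor N^{1/3}\rfloor$.

With probability $1-o(1)$, the triples in the support of $\mathbf b$ have distinct first coordinates. In that case set $x_{ij}=x_{ij'}=1$ for each of them, and set all other entries of $x$ to zero. Otherwise take $x=0$. This defines the distribution of $x$.

By (7), the triple $(i,j,j')$ contributes to $T(x)-T(0)$ the sum of the eight matrices $F_{iaa'}$ with $a,a'\in\{0,j,j'\}$ not both zero. The matrix $F_{ijj'}$ occurs in the sum of no other triple. Draw uniformly all matrices not indexed by a triple, and choose each $F_{ijj'}$ so that its sum equals the corresponding column of $H$.

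The resulting list is uniform, and $T(x)=T(0)+H\mathbf b$ whenever the first coordinates are distinct. So the receiver's input can be computed from $(H,H\mathbf b)$, and a correct output reveals $\mathbf b$. By SD this happens with probability $o(1)$. □

**Remark 1:** The difficulty is purely computational. If $x_{ij}\ne x'_{ij}$, then $T(x)-T(x')$ contains the term $\pm F_{ijj}$. For a uniform list this difference is uniform, and so it is singular with probability at most $d/q$. For $\log q\ge N^2$, all such differences have rank $2z+1$ with probability $1-o(1)$. The rank-distance search of [1] then finds $x$ against $z$ errors in time $2^{O(N^2)}$.

**Remark 2:** Suppose that, for every polynomial modulus, inverse-polynomial advantage against LWE requires circuits of size $2^{\Omega(\lambda)}$. Then Theorem 11.1 gives $S\ge2^{\Omega(N^2/\log N)}$, even for approximate estimation.

## VII. Conclusion and Future Work

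With unlimited computation, a receiver can replace observed errors by field size, at the rate given by Corollary 7. Under LWE($\gamma$) or SD, and for the fields treated in Part II, a polynomial-time receiver for RLNC can save at most a constant factor in this way. An adversary can make estimation hard simply by injecting no errors.

Several questions remain.

1. The constants for polynomial-time receivers in Table I match only for binary fields with $\alpha\le1$.
2. Our computational bounds do not reach $\log q\ge N^4$. Different networks are probably needed there, since (5) has fewer than $N^2$ terms and subset sums of very low density are easy [14].
3. Theorem 4 concerns forward codes with a fixed code-book, and Part II concerns RLNC. We prove no bound for coefficients that are redrawn in every generation or that depend on a node's set of incoming edges.
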